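# A Short Regret Analysis for Linear Multi-Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the worst-case regret bound of Lattimore, Crammer and Szepesvári [2015] for multi-resource allocation with semi-bandit feedback. The algorithm and its confidence radius are unchanged, every regularisation parameter is covered, and the constants improve slightly. The main simplification concerns the weighted least-squares estimator. Its squared error changes in each round by an affine function of one Bernoulli outcome, and the weights bound the moment generating function of that outcome on the range required. A single supermartingale then replaces Freedman's inequality, peeling, covering and the union bound over time.

## 1 Introduction

Lionel Robbins [1932] described economics as the study of behaviour as "a relationship between ends and scarce means which have alternative uses." When the worth of those uses is unknown, it must be learned while the means are being spent.

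Lattimore et al. [2015] model this situation with $D$ resources and $K$ tasks. In each of $n$ rounds a learner divides the resources among the tasks and sees which tasks succeed. The chance of success is an unknown linear function of the resources received, clipped at one. One may think of a scheduler sharing processors and memory among recurring jobs. Their main result (Theorem 2 in that paper) is that an optimistic algorithm has regret growing like $\sqrt{nK}$, up to logarithmic factors and the dependence on $D$ and the size of the parameters. Most tasks receive little, so their outcomes have low variance, and the algorithm exploits this by weighting each observation by an estimated inverse variance.

Our contribution is a simpler proof of this theorem. Most of the original work goes into showing that the weighted confidence ellipsoids are valid. That argument takes a peeled hybrid of the inequalities of Freedman and Hoeffding, applies it over a grid and over all rounds, controls the resulting terms with four further lemmas, and solves an implicit inequality. We replace it by a one-step calculation and a stopping argument. No concentration inequality is imported.

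Many variance-sensitive confidence bounds have appeared since 2015. One approach, going back to Dani et al. [2008], expands the squared error recursively and applies Freedman's inequality to the pieces. The version nearest to our setting is by Zhou and Gu [2022]. Martinez-Taboada et al. [2025] have a shorter argument that starts from an inequality of Pinelis [1994]. In both, the squared radius contains the *product* of a log-determinant term and $\log(1/\delta)$, while the algorithm studied here allows only for their *sum*. Mixture arguments [Faury et al., 2020, Ziemann, 2025] and the Bennett-type supermartingale of Janz [2026] treat increments that are bounded in a fixed norm, whereas our weights can grow with time. Zhang [2026, Lemma C.3] allows a local range condition, using a mixture and a change of measure, but with a larger constant than the algorithm permits.

Several of our ingredients are known. The potential is a variant of the Gaussian mixture used by Abbasi-Yadkori et al. [2011], with a smaller coefficient on the squared error. Its nearest recent relatives are the potential of Janz [2026] and the one-dimensional exponential moment bound of Chen et al. [2026]. The recursion for the error is a standard identity of online ridge regression [Zhdanov and Vovk, 2009], and Jun and Kim [2024] also build confidence sets from such an identity. The use of the trace to control the Gram matrix, and the plan for passing from confidence sets to regret, come from Lattimore et al. [2015].

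Two obstacles stand in the way of the Gaussian potential. The first is that Bernoulli noise is not subgaussian at the scale of its variance. The algorithm, however, uses the largest variance over an *interval* of means, and this also bounds the variance of every exponential tilt whose mean stays in the interval. The noise is therefore subgaussian on the range we need. The second obstacle is that the recursion contains the square of the noise. Since the outcome takes only two values, this square is an affine function of the noise and needs no separate treatment.

## 2 Preliminaries

Write $\|x\|_A^2=x^\top Ax$ and $\psi(z)=\min\{1,z\}$. Task $k$ has an unknown parameter $\nu_k\in[0,\infty)^D$, and a bound $B\ge\max_k\|\nu_k\|_2^2$ is given. The set of allocations is

$$\mathcal M=\Big\{M\in[0,1]^{D\times K}:\ \sum_{k=1}^K M_{dk}\le1\text{ for all }d\Big\}.$$

The columns of any $M\in\mathcal M$ thus satisfy $\sum_k\|M_k\|_1\le D$. In round $t$ the learner picks $M_t\in\mathcal M$, with columns $M_{tk}$, based on the history $\mathcal F_{t-1}$. It then observes outcomes $Y_{tk}$, each conditionally Bernoulli with mean $\psi(\langle M_{tk},\nu_k\rangle)$. With $M^*$ a maximiser of $\sum_k\psi(\langle M_k,\nu_k\rangle)$ over $\mathcal M$, the regret is

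$$R_n=\mathbb E\sum_{t=1}^n\sum_{k=1}^K\big(\psi(\langle M^*_k,\nu_k\rangle)-\psi(\langle M_{tk},\nu_k\rangle)\big).$$

We need one fact about the Bernoulli distribution. It is a local form of Hoeffding's lemma, dual to the local form of Pinsker's inequality found in Garivier et al. [2019].

**Lemma 1.** *Let $Y$ be Bernoulli with mean $p$, and let $r,v>0$ be such that $q(1-q)\le v$ whenever $|q-p|\le r$. Then $\log\mathbb E\,e^{\theta(Y-p)}\le v\theta^2/2$ for all $|\theta|\le r/v$.*

*Proof.* Let $f(\theta)=\log(1-p+pe^\theta)$ and $q=f'$, so that $f(0)=0$, $q(0)=p$ and $q'=q(1-q)\ge0$. While $q$ is within $r$ of $p$ it moves at speed at most $v$, so it cannot reach distance $r$ before $|\theta|=r/v$. Hence $f''\le v$ on $[-r/v,r/v]$, where Taylor's theorem gives $f(\theta)\le p\theta+v\theta^2/2$. $\square$

## 3 Optimistic Allocation Algorithm

The algorithm has parameters $\alpha>0$ and $\beta$. Lattimore et al. [2015] take $\delta=1/(nK)$, $N=(4n^4D^2)^D$ and

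$$\beta=\Big(1+\sqrt{\alpha B}+2\sqrt{\Lambda}\Big)^2,\qquad \Lambda=\log\Big(\frac{6nN}{\delta}\log\frac{3nN}{\delta}\Big).\tag{1}$$

We assume throughout only that

$$\beta\ge\alpha B+4D\log(1+2n^2)+4\log(2nK).\tag{2}$$

The value in (1) qualifies, since it exceeds $\alpha B+4\log(6n^2KN)$ and $N\ge(1+2n^2)^D$. Note that (2) implies $\beta\ge4$.

---

**Algorithm 1** (Lattimore et al. [2015]). In each round $t=1,\dots,n$:

1. For each $k$, set $G_{tk}=\alpha I+\sum_{\tau<t}\gamma_{\tau k}M_{\tau k}M_{\tau k}^\top$ and $\hat\nu_{tk}=G_{tk}^{-1}\sum_{\tau<t}\gamma_{\tau k}M_{\tau k}Y_{\tau k}$.
2. Let $C_{tk}=\{\tilde\nu:\|\tilde\nu-\hat\nu_{tk}\|_{G_{tk}}^2\le\beta\}$, and define $C'_{tk}$ likewise with $4\beta$. Let $U_{tk}(x)=\max_{\tilde\nu\in C_{tk}}\langle x,\tilde\nu\rangle$.
3. Play a maximiser $M_t\in\mathcal M$ of $\sum_k\psi(U_{tk}(M_k))$ with $U_{tk}(M_{tk})\le1$ for all $k$.
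4. Observe each $Y_{tk}$ and set $\gamma_{tk}^{-1}=\max_{\tilde\nu\in C'_{tk}}\langle M_{tk},\tilde\nu\rangle(1-\langle M_{tk},\tilde\nu\rangle)$.

---

Terms with $M_{\tau k}=0$ are omitted from the sums. The last condition in Step 3 spells out the rule against over-allocation on which the original analysis also relies. It only breaks ties, because a column with $U_{tk}(M_k)>1$ can be scaled down without changing the objective.

### Size of the Weights

For a round $t$ and task $k$ we use the following abbreviations, restoring subscripts when needed:

$$x=M_{tk},\qquad p=\langle x,\nu_k\rangle,\qquad \hat p=\langle x,\hat\nu_{tk}\rangle,\qquad w=\|x\|_{G_{tk}^{-1}}.$$

The optimistic value and the inverse weight are then

$$u=U_{tk}(x)=\hat p+\sqrt\beta\,w,\qquad v=\gamma_{tk}^{-1}=\max\big\{q(1-q):|q-\hat p|\le2\sqrt\beta\,w\big\}.\tag{3}$$

We always have $u\in[0,1]$, since a column with $u<0$ could be replaced by zero to increase the objective. By Cauchy–Schwarz,

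$$\nu_k\in C_{tk}\quad\Longrightarrow\quad|\hat p-p|\le\sqrt\beta\,w\quad\text{and}\quad0\le p\le u\le1.\tag{4}$$

Finally, define the *leverage* of the observation and the *load* of the task by

$$\rho=\frac{w^2}{v+w^2},\qquad m_k=\frac1{\sqrt{\alpha D}}\sum_{t=1}^n\|M_{tk}\|_2,$$

with $\rho=0$ when $x=0$. The next lemma holds whether or not the confidence sets are valid. Its first part shows inductively that the weights are positive and finite.

**Lemma 2.** *We have $v\ge\min\{1/4,w\}$ in every round, and $\sum_{t=1}^n\rho_{tk}\le2D\log(1+2m_k)$.*

*Proof.* Let $c=\min\{1,4w\}$ and $q=(1-c)u+c/2$. Then $|q-u|\le2w\le\sqrt\beta\,w$, so $q$ is admissible in (3). Concavity gives $v\ge q(1-q)\ge c/4$, which is the first claim.

Let $T_t=\operatorname{trace}G_{tk}$. For $x\ne0$ we have $1/v\le4+1/w$ and $\|x\|_2\le w\sqrt{T_t}$, so

$$T_{t+1}=T_t+\frac{\|x\|_2^2}{v}\le T_t+4\|x\|_2^2+\|x\|_2\sqrt{T_t}\le\big(\sqrt{T_t}+2\|x\|_2\big)^2.$$

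Hence $T_{n+1}\le\alpha D(1+2m_k)^2$. Also $\rho\le-\log(1-\rho)=\log(1+w^2/v)=\log(\det G_{t+1,k}/\det G_{tk})$. Summing and applying the AM–GM inequality to the eigenvalues gives

$$\sum_{t=1}^n\rho_{tk}\le\log\det\frac{G_{n+1,k}}{\alpha}\le D\log\frac{T_{n+1}}{\alpha D}\le2D\log(1+2m_k).\qquad\square$$

## 4 Worst-case Regret for Algorithm 1

**Theorem 3.** *For every $\alpha>0$ and every $\beta$ satisfying (2),*

$$R_n\le1+3D\sqrt{2\beta nKH\log(1+2n^2)},\qquad\text{where }H=\max_k\|\nu_k\|_\infty+4\sqrt{\beta/\alpha}.$$

This implies Theorem 2 of Lattimore et al. [2015], which takes $\beta$ from (1) and has $4D$ and $\log(1+4n^2)$ in place of $3D$ and $\log(1+2n^2)$. Their tuning $\alpha=\Lambda/B$ gives $\beta\le16\Lambda$ and $H\le17\sqrt B$, and so $R_n\le1+\tilde O\big(D^{3/2}B^{1/4}\sqrt{nK}\big)$.

We first treat the confidence sets and then the regret.

### Weighted Least Squares Estimation

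Let $F_k$ be the event that $\nu_k\notin C_{tk}$ for some $t\le n$.

**Theorem 4.** *For each task $k$, $\ \mathbb P\{F_k\text{ and }m_k\le n^2\}\le1/(2nK)$.*

Since $m_k\le n/\sqrt\alpha$, the condition on the load is automatic when $\alpha\ge1/n^2$.

*Proof.* Drop the index $k$ and define

$$Z_t=\|\hat\nu_t-\nu\|_{G_t}^2,\qquad\Phi_t=\exp\Big(\frac{Z_t}4-\frac12\sum_{\tau<t}\rho_\tau\Big).$$

We claim that

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_{t-1}]\le\Phi_t\qquad\text{whenever }Z_t\le\beta.\tag{5}$$

To see that this suffices, let $\sigma$ be the first $t\le n$ with $Z_t>\beta$, or $n$ if there is none. By (5) the stopped process is a supermartingale, so $\mathbb E\Phi_\sigma\le\Phi_1\le e^{\alpha B/4}$. On the event in the theorem, Lemma 2 and (2) give

$$\Phi_\sigma\ge e^{\beta/4}(1+2n^2)^{-D}\ge2nK\,e^{\alpha B/4},$$

and Markov's inequality finishes the argument.

To prove (5), suppose that $Z_t\le\beta$. We may take $x\ne0$, as otherwise $\Phi_{t+1}=\Phi_t$. By (4) no clipping occurs, so $Y=Y_{tk}$ is conditionally Bernoulli with mean $p$. Put

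$$\eta=Y-p,\qquad\varepsilon=\hat p-p,\qquad s=v+w^2,\qquad h=(\eta-\varepsilon)/s.$$

The new estimate is $\hat\nu_{t+1}=\hat\nu_t+hG_t^{-1}x$. Indeed, multiplying the right-hand side by $G_{t+1}=G_t+xx^\top/v$ gives $G_t\hat\nu_t+x(\hat p+hs)/v=G_t\hat\nu_t+xY/v$. In particular $\langle x,\hat\nu_{t+1}-\nu\rangle=\varepsilon+hw^2=\eta-hv$, and therefore

$$Z_{t+1}-Z_t=2h\varepsilon+h^2w^2+\frac{(\eta-hv)^2}{v}=\frac{\eta^2}{v}-\frac{(\eta-\varepsilon)^2}{s}.$$

Since $Y\in\{0,1\}$, we have $\eta^2=p(1-p)+(1-2p)\eta$. With $\lambda=\varepsilon/(2s)$, $\mu=\rho/(4v)$ and $\theta=\lambda+(1-2p)\mu$, it follows that

$$\frac{Z_{t+1}-Z_t}{4}=\mu\eta^2+\lambda\eta-\lambda^2s=\mu\,p(1-p)+\theta\eta-\lambda^2s.$$

By (3) and (4), the hypothesis of Lemma 1 holds with $r=\sqrt\beta\,w$. It remains to check the range of $\theta$. Lemma 2 gives $s\ge\min\{1/4+w^2,\,w\}=w$, and hence $\rho\le\min\{1,w\}\le4v$. Consequently

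$$\mu\le1\qquad\text{and}\qquad|\theta|v\le\frac{|\varepsilon|}2+\frac\rho4\le\frac{\sqrt\beta\,w}{2}+\frac w4\le r.$$

Therefore

$$\log\mathbb E\big[e^{(Z_{t+1}-Z_t)/4}\mid\mathcal F_{t-1}\big]\overset{(a)}\le\mu v+\frac{v\theta^2}2-\lambda^2s\overset{(b)}\le\mu v+\mu^2v\overset{(c)}\le\frac\rho2,$$

where (a) uses Lemma 1 and $p(1-p)\le v$, (b) uses $\theta^2\le2\lambda^2+2\mu^2$ and $v\le s$, and (c) uses $\mu\le1$ and $\mu v=\rho/4$. This is (5). $\square$

### Analysing the Regret

The error made by optimism is small if either the allocation or its leverage is small.

**Lemma 5.** *If $\nu_k\in C_{tk}$, then $u-p\le2\sqrt{\beta H\|x\|_1\,\rho}$.*

*Proof.* Assume $x\neq0$ and let $\bar w=\min\{1,w\}$. By (4), and because $z\mapsto z/(v+z)$ is increasing,

$$u-p\le2\sqrt\beta\,\bar w\qquad\text{and}\qquad\bar w^2\le\rho\,(v+\bar w^2).\tag{6}$$

Using $q(1-q)\le q$ in (3) gives $v\le\hat p+2\sqrt\beta\,w\le p+3\sqrt\beta\,w$. Since $\bar w^2\le w\le\|x\|_1/\sqrt\alpha$, we obtain $v+\bar w^2\le p+4\sqrt\beta\,w\le H\|x\|_1$. Substitute this into (6). $\square$

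*Proof of Theorem 3.* Call task $k$ *bad* if $F_k$ occurs or $m_k>n^2$, and *good* otherwise. Let $J$ be the number of bad tasks. The resource constraints give $\sum_km_k\le n\sqrt{D/\alpha}$, so at most $\sqrt{D/\alpha}/n$ tasks have load above $n^2$. Together with Theorem 4, this shows that

$$2n\,\mathbb EJ\le1+2\sqrt{D/\alpha}.$$

Fix a realisation, and let $M'$ be $M^*$ with its bad columns set to zero. In every round,

$$\sum_k\psi(\langle M_k^*,\nu_k\rangle)\overset{(a)}\le J+\sum_k\psi(U_{tk}(M'_k))\overset{(b)}\le J+\sum_ku_{tk}\overset{(c)}\le2J+\sum_{k\text{ good}}u_{tk},$$

where (a) holds because $\nu_k\in C_{tk}$ for good $k$, (b) by the choice of $M_t$, and (c) because $u_{tk}\le1$. By (4), the learner's mean reward in the round is at least $\sum_{k\text{ good}}p_{tk}$. The regret on this realisation is therefore at most $2nJ$ plus

$$\begin{aligned}\sum_{t=1}^n\sum_{k\text{ good}}(u_{tk}-p_{tk})&\overset{(d)}\le2\sqrt{\beta H\Big(\sum_{t=1}^n\sum_{k}\|M_{tk}\|_1\Big)\Big(\sum_{k\text{ good}}\sum_{t=1}^n\rho_{tk}\Big)}\\&\overset{(e)}\le2\sqrt{\beta H\cdot nD\cdot2KD\log(1+2n^2)}=2A,\end{aligned}$$

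where $A=D\sqrt{2\beta nKH\log(1+2n^2)}$. Here (d) is Lemma 5 with Cauchy–Schwarz, and (e) uses the resource constraints and Lemma 2. Taking expectations, and recalling that also $R_n\le nK$, we get

$$R_n\le1+2A+\min\big\{nK,\ 2\sqrt{D/\alpha}\big\}.$$

The minimum is at most the geometric mean $(2nK\sqrt{D/\alpha})^{1/2}$, which is at most $A$ because $H\ge1/\sqrt\alpha$. $\square$

## 5 Regret in the Resource-Laden Case

Lattimore et al. [2015, Theorem 7] also give a poly-logarithmic bound when every task can be completed with certainty. For $\alpha\ge1$ it follows from the same lemmas.

**Theorem 6.** *If $\alpha\ge1$ and $\sum_k\psi(\langle M_k^*,\nu_k\rangle)=K$, then $R_n\le8\beta KD\log(1+4n^2)$.*

*Proof.* We may assume $n\ge7$, since otherwise $R_n\le nK$ suffices. All loads are at most $n$, so by Theorem 4 the event $\bigcup_kF_k$ contributes at most $K/2$ to the regret.

Outside this event, optimism forces $u=1$ for every task and round. Using $q(1-q)\le1-q$ in (3) gives $v\le\min\{1/4,3\sqrt\beta\,w\}\le3\sqrt\beta\,\bar w$. Then (6) yields $\bar w\le(3\sqrt\beta+1)\rho$ and $1-p\le7\beta\rho$. By Lemma 2,

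$$R_n\le\frac K2+14\beta KD\log(1+2n)\le\frac K2+7\beta KD\Big(\log(1+4n^2)+\frac1n\Big)\le8\beta KD\log(1+4n^2).\qquad\square$$

**Remark 7.** Some restriction on $\alpha$ is necessary in Theorem 6, although the original statement has none. Take $D=K=\nu_1=B=1$ and $\beta$ from (1). While all outcomes are zero and $G_t\le\beta$, Algorithm 1 plays $\sqrt{G_t/\beta}$ with weight $4$, so $G_{t+1}=(1+4/\beta)G_t$. If $n$ is fixed and $\alpha\to0$, this continues for all $n$ rounds with probability tending to one. Hence $R_n\to n$, while the limiting value of $\beta$ is $O(\log n)$.

On the same path the confidence sets are valid and $\sum_t\gamma_tw_t^2=4n/\beta$, so Corollary 5 of the original paper also needs a restriction on $\alpha$. Setting aside the heavily loaded tasks is what lets us prove Theorem 3 without one.

## 6 Conclusions and Summary

The worst-case guarantee for optimistic multi-resource allocation follows, for every $\alpha>0$, from three facts:

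- The doubled confidence interval makes the noise locally subgaussian, with the inverse weight as variance proxy.
- The exponential of the squared error, discounted by the leverages, is a supermartingale until the confidence set first fails.
- The total leverage of a task is logarithmic in the resources it receives.

The argument uses the binary outcomes both in Lemma 1 and in linearising the squared noise. It would be interesting to know whether an equally short proof, with the same radius, exists for general outcomes in $[0,1]$.
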